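# Horizon-Free Multiplicative Swap Regret in Combinatorial Bandits: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider combinatorial bandits with $d$ coordinates and actions of size at most $m$. Swap regret $O(T\log(d\log T)/\log T)$ is achievable, and $\mathrm{poly}(d)\,T^p$ is not achievable for any $p<1$. We determine how far this improves if the learner only has to earn a $1/\rho$ fraction of the reward of the best swap function. For nonnegative rewards, the regret is then bounded independently of $T$. For fixed $\rho>1$ and $m=d^a$, its minimax value is
$$d^{(F(a)+o(1))\log_\rho d},\qquad F(a)=\begin{cases}a^2/2,&0<a\le 1/2,\\[2pt] 1/4-(1-a)^2/2,&1/2\le a\le1.\end{cases}$$
The upper bound holds under bandit feedback, and the lower bound holds even under full information. For permutations and spanning trees the value is $m^{(1/2+o(1))\log_\rho m}$. It follows that, in the bound on ordinary swap regret, $T$ can be replaced by the reward of the best swap function at the cost of one more factor of $\log d$, and that this factor is necessary.

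## 1 Introduction

**Background on swap regret in combinatorial bandits.** A learner repeatedly picks an action from a family $\mathcal A\subseteq\{0,1\}^d$ of sets of size at most $m$, and sees only the total reward of the coordinates it picked [CL12]. Let $G$ be its expected reward over $T$ days. Let $G^*$ be the most it could have earned by passing its actions through a fixed map $\phi:\mathcal A\to\mathcal A$. The swap regret is $G^*-G$ [BM07].

Classical bounds are polynomial in $N=|\mathcal A|$, which can be exponential in $m$. Building on the multi-scale algorithms of [PR24, DDFG24], Kontogiannis, Pollatos, Mertikopoulos and Panageas [KPMP26] give the bound $O(T\log(d\log T)/\log T)$. They also observe that a lower bound of [DFGSZ24] leaves little room for improvement: on some action sets, swap regret is $\Omega(T/\log^6T)$ for all $T\le\exp(\Omega(d^{1/14}))$.

**From additive to multiplicative guarantees: motivation and challenges.** When an exact guarantee is out of reach in combinatorial optimization, one usually asks for an approximation ratio. Here this means
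$$G^*\le\rho\,G+B$$
for a ratio $\rho>1$, such as $1.01$, and a small additive term $B$. This is the swap version of approximate external regret [KKL09]. In a game, it says that no deviation increases a player's average utility by more than the factor $\rho$, up to $B/T$.

Existing results say little about $B$. A gap of $T/\log^6T$ can be absorbed by a constant ratio, so the lower bound above does not settle the matter. The known upper bounds grow either with $T$ or with $N$.

> *Can combinatorial structure give an additive term that is independent of the horizon and far smaller than the number of actions? How small can it be?*

| Result | Feedback | Bound on $G^*-\rho G$ |
|---|---|---|
| [BM07], run with constant-rate Hedge | full | $O(N\log N)$ |
| [KPMP26] | bandit | $O(T\log(d\log T)/\log T)$ |
| **Upper bound (Theorem 4.1)** | bandit | $d^{(F(a)+o(1))\log_\rho d}$ |
| **Lower bound (Theorem 4.2)** | full | $d^{(F(a)-o(1))\log_\rho d}$ |

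*Table 1: Bounds for fixed $\rho>1$, $m=d^a$ and nonnegative rewards.*

**Our contributions.** We answer both questions, and we find the leading constant in the exponent. With $\ln_+=\max\{\ln,0\}$, define
$$\Psi=\Psi(d,m)=\tfrac12\ln^2m-\tfrac14\ln_+^2(m^2/d).$$

**Theorem** (abridged; see Section 4). *Fix $\rho>1$ and $a\in(0,1]$, and let $m=\lceil d^a\rceil$. In the worst case over action sets, the least additive term that is valid for all horizons is $\exp((1+o(1))\Psi/\ln\rho)$.*

The lower bound holds for the standard applications: permutations, spanning trees, $m$-sets with $m\le\sqrt d$, and paths. Our non-asymptotic bounds have two more consequences.

- For fixed $\rho$, the worst-case additive term is polynomial in $d$ if and only if $m\le\exp(O(\sqrt{\log d}))$.
- A parameter-free bandit algorithm has ordinary swap regret $O(G^*\log^2d/\log G^*)$ whenever $3\le G^*\le e^{\mathrm{poly}(d)}$, however large $T$ is. This is tight in the range given in Corollary 4.4. In particular, the bound of [KPMP26] cannot hold with $G^*$ in place of $T$.

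**Technical Overview.** In the multi-scale method, the reward of each lazy learner pays for the best deviation from the next lazier one. We give level $k$ a weight of about $\rho^{-k}$, so the unpaid deviation from the last level is exponentially discounted. This alone leaves an error linear in $T$. Two further ideas remove that error and give the exact exponent.

First, we keep one tower of lazy learners for each coordinate, and each tower measures time by accumulated reward. Days are routed to towers by a stationary distribution, as in [BM07], but over the $d$ coordinates rather than the $N$ actions. As a result, the laziest level earns one unit per clock tick. It can therefore pay for the last level, and about $\log_\rho m$ levels suffice.

Second, level $k$ has weight so small that we can afford to play about $\rho^k$ fixed actions alongside it. If these are chosen greedily, every action has at most about $d/\rho^k$ uncovered coordinates. Level $k$ then needs only about
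$$\min\{m/\rho^k,\ d/\rho^{2k}\}$$
updates between restarts. The additive term is the product of these numbers.

The lower bound uses a tree with the same branching factors. A node at depth $k$ carries a random set of about $\rho^k$ rewarded coordinates. An action that benefits from such a set reveals when it was chosen, and a swap function can then insert the sets one level deeper. Tree adversaries are due to [PR24, DDFG24], and dating an action by the last random label it recognizes is due to [DFGSZ24]. What we add is the geometric growth of the labels and their tight packing into a single feasible action.

## 2 Preliminaries

**Combinatorial Bandits.** Let $\mathcal A\subseteq\{0,1\}^d$ satisfy $\|M\|_1\le m\le d$ for all $M\in\mathcal A$, with $d\ge2$. We identify actions with sets. Unused coordinates can be deleted, so for each $i$ we fix an action $A_i$ containing $i$.

A reward vector $R$ is *valid* if it is coordinatewise nonnegative and $R\cdot M\le1$ for all $M\in\mathcal A$. In particular, $R\in[0,1]^d$. On day $t$ the adversary picks a valid $R_t$, and the learner plays $M_t$ and observes $R_t\cdot M_t$. Our upper bounds allow $R_t$ to depend on the history before day $t$. Our lower bounds use sequences fixed in advance.

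For $Y\ge0$, let $v(Y)=\max_{M\in\mathcal A}Y\cdot M$. For a distribution $\pi$ on $\mathcal A$, let $\bar\pi$ be its mean and let $\phi(\pi)=\mathbb E_{M\sim\pi}\phi(M)$.

**Notions of Regret.** Define
$$G=\mathbb E\sum_{t=1}^TR_t\cdot M_t,\qquad G^*=\max_{\phi:\mathcal A\to\mathcal A}\mathbb E\sum_{t=1}^TR_t\cdot\phi(M_t).$$
The swap regret of [KPMP26] is $G^*-G$. We call $G^*-\rho G$ the *$\rho$-swap regret*. Let $\mathcal B_\rho(\mathcal A)$ be the infimum, over bandit algorithms, of its supremum over all horizons and valid sequences. Let $\mathcal B_\rho(d,m)=\max_{\mathcal A}\mathcal B_\rho(\mathcal A)$.

Throughout, we write
$$\varepsilon=\ln\rho,\qquad\Lambda=4+\ln d,\qquad\ell=\ln(m\Lambda),\qquad\omega=\ln(\Lambda+1/\varepsilon).$$
We also use the nonincreasing function
$$\psi(y)=\max\{0,\min\{\ln m-y,\ \ln d-2y\}\}.$$
Direct integration gives $\int_0^\infty\psi=\Psi$ and $\frac14\ln^2m\le\Psi\le\frac12\ln^2m$.

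## 3 Tower-Swap: A Horizon-Free Combinatorial Bandit Algorithm

We first give a deterministic algorithm for full information, and then simulate it under bandit feedback.

**The Base Learner.** We use Component Hedge [KWK10] on a set of coordinates $U\subseteq[d]$, with rate $\eta\in(0,1]$. Its iterates $x_h$ lie in the convex hull of the actions restricted to $U$. It starts at the restriction of $\frac1d\sum_iA_i$. After receiving $y_h\in[0,1]^U$, it multiplies each $x_h(i)$ by $e^{\eta y_h(i)}$ and projects back in unnormalized relative entropy. Its policy is any distribution on $\mathcal A$ whose mean agrees with $x_h$ on $U$.

**Lemma 3.1** (Base learner). *Suppose $|M\cap U|\le s$ for all $M\in\mathcal A$. Then every $M\in\mathcal A$ satisfies*
$$\sum_hy_h\cdot M|_U\le(1+\eta)\sum_hy_h\cdot x_h+\frac{s(1+\ln d)}{\eta}.$$

### 3.1 The algorithmic framework

Choose actions $C_1,C_2,\dots$ greedily, so that each covers as many new coordinates as possible. Fix $\lambda>1$ and $\delta\in(0,1/2]$, and let $K=\lceil\log_\lambda(2m\Lambda)\rceil$. For $1\le k\le K$, put
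$$j_k=\Big\lfloor\frac{\delta\lambda^k}{K}\Big\rfloor,\qquad m_k=\min\Big\{m,\frac{dK}{\delta\lambda^k}\Big\},\qquad H_k=\Big\lceil\frac{2K\Lambda^2m_k\lambda^{1-k}}{\delta}\Big\rceil .$$
Let $U_k$ be the set of coordinates not covered by $C_1,\dots,C_{j_k}$. Set $j_0=0$, $b_K=1$ and $b_{k-1}=H_kb_k$.

> **Algorithm 1: Master algorithm**
>
> There is one tower for each $i\in[d]$. On day $t$, tower $i$ holds a router distribution $q_{i,t}$ on $[d]$ and policies $\pi_{i,0,t},\dots,\pi_{i,K,t}$ on $\mathcal A$.
>
> 1. Find a distribution $p_t$ on $[d]$ with $p_t=\sum_ip_t(i)\,q_{i,t}$.
> 2. Play the distribution
> $$\pi_t=\frac1Z\sum_{k=0}^K\lambda^{-k}\Big(\sum_ip_t(i)\,\pi_{i,k,t}+\sum_{j\le j_k}\mathbf 1_{C_j}\Big),$$
> where $\mathbf 1_C$ is the point mass at $C$ and $Z=\sum_{k=0}^K\lambda^{-k}(1+j_k)$.
> 3. Observe $R_t$ and send $p_t(i)R_t$ to tower $i$, for each $i$.
>
> **Tower $i$**
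>
> - *Clock.* A *tick* ends as soon as the sum of the vectors received during it has a coordinate of at least $\Lambda-1$. The ticks are grouped consecutively into *$k$-blocks* of $b_k$ ticks each. Let $Y_c$ be the sum received during block $c$.
> - *Router.* Run the base learner on the $d$ unit vectors with rate $1$. Update it daily with the received vector, and restart it after each tick.
> - *Level $0$.* Always play $A_i$.
> - *Level $k\ge1$.* Run the base learner on $U_k$ with rate $\delta$. Update it with $Y_c|_{U_k}/(\Lambda b_k)$ after each $k$-block $c$. Restart it after each $(k-1)$-block.

The sum received in a tick has all coordinates at most $\Lambda$, so every update vector has entries in $[0,1]$.

Fix a valid sequence. Let $n$ be the number of completed ticks, summed over all towers. Define
$$D_k=\sum_{c}v(Y_c),\qquad G_k=\sum_tR_t\cdot\Big(\sum_ip_t(i)\,\bar\pi_{i,k,t}+\sum_{j\le j_k}C_j\Big),$$
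where $c$ ranges over the $k$-blocks of all towers, including the unfinished ones. Note that $ZG=\sum_{k=0}^K\lambda^{-k}G_k$.

**Lemma 3.2** (Decomposition). $\;(1-\delta)ZG^*\le\sum_{k=0}^K\lambda^{-k}D_k$.

**Lemma 3.3** (Each level pays for the previous one). *For $1\le k\le K$,*
$$\lambda^{1-k}D_{k-1}\le(1+\delta)\lambda^{1-k}G_k+\frac{n+db_0}{2K}.$$
*Moreover, $\lambda^{-K}D_K\le(n+d)/2$.*

**Lemma 3.4** (Level 0 pays for the clock). $\;n\le G_0$.

These lemmas are proved in Appendix C. They give the following guarantee.

**Theorem 3.5** (Full information). *On every valid sequence, of any length, Algorithm 1 satisfies*
$$G^*\le\frac{\lambda(1+\delta)}{1-\delta}\,G+2db_0 .$$

### 3.2 Instantiating the framework under bandit feedback

Let $E_1,\dots,E_w\in\mathcal A$, with $w\le d$, be a 2-approximate barycentric spanner. This means that every action is a linear combination of the $E_j$ with coefficients in $[-2,2]$. Such a spanner exists and can be computed with polynomially many linear optimizations over $\mathcal A$ [AK08].

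We explore in phases, as [AK08] do. Our phases end when enough reward has been collected, which lets the exploration reward pay for the estimation error. Put
$$\kappa=w/\delta,\qquad Q=64w\kappa^2,\qquad L=4\kappa(Q+1).$$

> **Algorithm 2: Tower-Swap**
>
> For phases $s=1,2,\dots$:
>
> 1. Get the next distribution $\pi_s$ from Algorithm 1.
> 2. Each day, with probability $\delta$, explore by playing a uniformly random $E_j$. Otherwise sample from $\pi_s$.
> 3. Let $z_{s,j}$ be the reward collected by exploring $E_j$ in this phase. End the phase once $\sum_jz_{s,j}\ge Q$.
> 4. Let $\widehat X_s$ minimize $\sum_j|X\cdot E_j-\kappa z_{s,j}|$ over $X\ge0$. Give $\widehat X_s/L$ to Algorithm 1.

**Lemma 3.6** (Bandit simulation). *Let $\rho'=\lambda(1+\delta)/(1-\delta)$. Against every adaptive adversary, Tower-Swap satisfies*
$$G^*\le\frac{\rho'}{1-\delta}\,G+2db_0L+\rho'Q .$$

The proof, in Appendix D, needs no eigenvalue bound for a co-occurrence matrix.

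### 3.3 Proof of Theorem 3.5

Sum the inequalities of Lemma 3.3 and apply Lemma 3.2. This gives
$$(1-\delta)ZG^*\le\lambda(1+\delta)\sum_{k=1}^K\lambda^{-k}G_k+n+db_0 .$$
The reward of level $0$ has not been used yet, and $n\le G_0$ by Lemma 3.4. So the right side is at most $\lambda(1+\delta)ZG+db_0$. Divide by $(1-\delta)Z\ge1/2$. ∎

## 4 Main Result

### 4.1 Swap Regret Bounds

All implied constants in the next two theorems are absolute.

**Theorem 4.1** (Upper bound). *Let $1<\rho\le d$. Set $\delta=\min\{1,\varepsilon\}/(10\Lambda)$ and $\lambda=\rho e^{-5\delta}$. For every action set, every adaptive adversary and every $T$, Tower-Swap satisfies $G^*\le\rho G+B$, where*
$$\ln B\le\frac{\Psi+O(\omega\ell)}{\varepsilon}+O(\ln d).$$

**Theorem 4.2** (Lower bound). *Let $\rho>1$ and $2\le m\le d$. Then*
$$\ln\big(1+\mathcal B_\rho(\mathcal A)\big)\ge\frac{\Psi-O(\omega\ln m)}{\varepsilon}-2\ln m$$
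*for each of the following action sets:*

1. *the source–sink paths of a suitable layered multigraph with at most $m$ layers and $d$ edges;*
2. *the $m$-sets, when $d\ge m^2$;*
3. *the permutations of $m$ items, where $d=m^2$;*
4. *the spanning trees of $K_{m+1}$, where $d=\binom{m+1}2$.*

*The bound also holds for learners that know $T$ and observe the whole vector $R_t$.*

The proofs are in Appendices E and B, respectively.

**Corollary 4.3** (Tightness). *Fix $\rho>1$. If $m\le\exp(O(\sqrt{\ln d}))$, then $\mathcal B_\rho(d,m)\le\mathrm{poly}(d)$. If $\ln m/\sqrt{\ln d}\to\infty$, then*
$$\ln\mathcal B_\rho(d,m)=(1+o(1))\,\frac{\Psi(d,m)}{\ln\rho}.$$
*In the latter regime, each of the families 2–4 has $\mathcal B_\rho(\mathcal A)=m^{(1/2+o(1))\log_\rho m}$.*

*Proof.* For fixed $\rho$, the error terms in both theorems are $O(\ell\ln\Lambda+\ln d)$. In the first regime, this quantity and $\Psi$ are both $O(\ln d)$. In the second, the error is $o(\ln^2m)=o(\Psi)$. The families 2–4 have $m^2/d\le2$, so $\Psi=\frac12\ln^2m-O(1)$. ∎

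Since $\Psi(d,d^a)=F(a)\ln^2d$, this gives the formula in the abstract. We next return to ordinary swap regret.

**Corollary 4.4** (First-order swap regret).

*(i) There is a bandit algorithm, knowing neither $T$ nor $G^*$, such that whenever $G^*\ge3$,*
$$G^*-G=O\Big(G^*\cdot\frac{\ln d+\ell\,(\ell+\ln\ln G^*)}{\ln G^*}\Big).$$

*(ii) Let $\mathcal A$ be one of the families 2–4, let $m$ be sufficiently large, and let $m^{-1/100}\le\varepsilon\le1$. For every learner there is a valid sequence with*
$$\frac{\ln^2m}{8\varepsilon}\le\ln G^*\le\frac{\ln^2m}{2\varepsilon}\qquad\text{and}\qquad G^*-G\ge\frac{G^*\ln^2m}{16\ln G^*}.$$

When $d=\mathrm{poly}(m)$, the two parts match up to a constant throughout this range. The proof is in Appendix F.

### 4.2 Per-Iteration Complexity in Standard Combinatorial Settings

The actions $A_i$, $C_j$ and $E_j$ are found with $\mathrm{poly}(d)$ linear optimizations over $\mathcal A$. At the end of a phase, Tower-Swap solves one linear program and finds one stationary distribution, both in dimension $O(d)$. It also performs at most $dK$ entropy projections and Carathéodory decompositions, where $K=O(1+\ell/\varepsilon)$. None of these counts depends on $T$.

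The projections are onto coordinate restrictions of $\mathrm{conv}(\mathcal A)$, which inherit a linear optimization oracle from $\mathcal A$. They can therefore be computed to any precision in polynomial time [GLS88] for all four families. As in [KPMP26], the analysis treats these numerical steps as exact.

## 5 Conclusion

Allowing any fixed ratio $\rho>1$ changes swap regret in combinatorial bandits from almost linear in $T$ to bounded. The bound is quasi-polynomial, and its exponent is $\Psi(d,m)/\ln\rho$ to leading order. Our upper bound uses that rewards are coordinatewise nonnegative. We make no claim for signed coordinates, or for losses, to which multiplicative guarantees do not automatically transfer. It remains open to characterize $\mathcal B_\rho(\mathcal A)$ for each individual action set.

## A Further Related Work

**Weaker notions of swap regret.** The lower bound of [DFGSZ24] also appears in [ADF+26]. One way around it is to weaken the deviations. Linear and profile swap regret admit polynomial rates [ACM+25, AFF+26], and [PM26] study faster rates for linear swap regret in games. We keep all swap functions and relax the ratio instead.

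**First-order bounds.** For external regret, bounds in terms of the comparator's reward are classical [ACFS02]. The doubling argument in Appendix F follows that tradition.

## B Lower Bound

### B.1 Packing random labels into an action

Say that $\mathcal A$ *hosts* a list of positive integers $s_1,\dots,s_J$ if there are disjoint sets of coordinates, called *slots*, and a distribution $\mu_j$ on $s_j$-subsets of slot $j$, such that:

- **(H1)** For any choice of one set from the support of each $\mu_j$, the union is contained in an action.
- **(H2)** For every $M\in\mathcal A$, every $j$ and every integer $r\ge30$, we have $\Pr_{S\sim\mu_j}[|M\cap S|\ge r]\le2^{-r}$.

**Lemma B.1.** *Suppose $\sum_js_j\le m/2$ and $\sum_js_j^2\le d$. Then the list is hosted by a path family as in item 1 of Theorem 4.2, and by each of the families 2–4.*

*Proof.* *Paths.* Give a slot of size $s$ its own $s$ layers, each consisting of $s$ parallel edges, and put all layers in series. A label picks one uniform edge in each layer of its slot, independently. Then (H1) holds. For a fixed path $M$, the overlap $|M\cap S|$ is a sum of independent indicators with total mean $1$. A union bound over $r$-subsets shows that it reaches $r$ with probability at most $1/r!\le2^{-r}$.

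*$m$-sets.* Arrange $m^2$ coordinates in an $m\times m$ grid, and give a slot of size $s$ its own $s$ rows. A label picks one uniform cell in each of these rows, independently. A union as in (H1) has at most $m$ elements, so (H1) holds. The overlap with a fixed $m$-set is a sum of independent indicators with total mean at most $1$, which gives (H2) as before.

*Permutations and spanning trees.* Take the slots to be vertex-disjoint copies of $K_{s_j,s_j}$ inside $K_{m,m}$ or $K_{m+1}$. A label is a uniform perfect matching of its slot. A union as in (H1) is a matching, so it extends to an action.

An action has at most $2s$ edges in a slot of size $s$. For $r>s$, the probability in (H2) is zero. For $30\le r\le s$, we use $s!/(s-r)!\ge(s!)^{r/s}\ge(s/e)^r$ to bound it by
$$\binom{2s}{r}\frac{(s-r)!}{s!}\le\frac{(2e)^r}{r!}\le\Big(\frac{2e^2}{r}\Big)^r\le2^{-r}.\qquad∎$$

### B.2 Proof of Theorem 4.2

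The symbols $K$ and $H_k$ are defined afresh in this proof.

**Parameters.** Put
$$\bar K=\lceil\ln m/\varepsilon\rceil,\qquad r=30\bar K\lceil\log_2m\rceil,\qquad V=4\bar K^3r .$$
Let $\sigma_0=0$, and define
$$\sigma_k=\lceil\rho(\sigma_{k-1}+\bar Kr)\rceil+2,\qquad n_k=\sigma_k-\sigma_{k-1}.$$
Since $\sigma_k\le\rho\sigma_{k-1}+2\rho\bar Kr$, induction gives $\sigma_k\le2\bar Krk\rho^k$. Hence $1\le n_k\le V\rho^k/(2\bar K)$ for $1\le k\le\bar K$. Let
$$H_k=\Big\lfloor\min\Big\{\frac m{V\rho^k},\ \frac d{(V\rho^k)^2}\Big\}\Big\rfloor .$$
Let $K$ be the number of indices $k\ge1$ with $H_k\ge1$, so that $K\le\ln m/\varepsilon\le\bar K$. Let $T_0=H_1\cdots H_K$.

For $k\le K$, the number $\ln H_k$ lies between $\psi(k\varepsilon+\ln V)-\ln2$ and $\psi(k\varepsilon+\ln V)$. For $k>K$, we have $\psi(k\varepsilon+\ln V)=0$. Comparing sums with integrals, and using $\psi\le\ln m$, we get
$$\frac\Psi\varepsilon\ \ge\ \ln T_0\ \ge\ \frac1\varepsilon\int_{\varepsilon+\ln V}^\infty\psi-K\ln2\ \ge\ \frac{\Psi-\ln(2V)\ln m}{\varepsilon}-\ln m.\tag{1}$$
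Also $\ln(2V)=O(\omega)$. If $K=0$, then $T_0=1$ and (1) shows that the theorem is trivial. So assume $K\ge1$, which implies $\rho\le m$. By (1), it suffices to find, for every learner, a sequence with
$$G^*-\rho G\ge T_0/m.\tag{2}$$

**The adversary.** Create slots $(k,h)$ of size $n_k$, for $k\le K$ and $h\le H_k$. The bound on $n_k$ gives
$$\sum_kH_kn_k\le m/2,\qquad\sum_kH_kn_k^2\le d,$$
so Lemma B.1 applies. In particular, $\sigma_K\le m/2$.

Take a tree of depth $K$ in which each node at depth $k-1$ has $H_k$ children. Identify the leaves, from left to right, with the days $1,\dots,T_0$. Each node is then an interval of days. If $u$ has depth $k\ge1$ and is the $h$-th child of its parent, draw its label $S_u$ from the distribution of slot $(k,h)$. All labels are independent. Set
$$R_t=\frac1{\sigma_K}\sum_{u\ni t,\ u\ne\mathrm{root}}S_u ,$$
where sets are identified with indicator vectors. Then $\|R_t\|_1=1$, so $R_t$ is valid. For a longer horizon, append zero vectors.

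**The swap function.** Say that $M$ *recognizes* $u$ if $|M\cap S_u|\ge r$. Let $\tau(M)$ be the latest starting day of a node that $M$ recognizes, and let $\tau(M)=0$ if there is none.

Consider the path from the root to the leaf $\max\{\tau(M),1\}$. Collect the labels of all children of all nodes on this path. This collection has exactly one label from each slot. By (H1), some action contains all of them, and we let $\phi(M)$ be such an action. The map $\phi$ depends only on the labels.

*Claim. If $\tau(M)<t$, then $R_t\cdot\phi(M)-\rho\,R_t\cdot M\ge2/\sigma_K$.*

If $\tau(M)=0$, put $j=0$. Otherwise, let $j\le K-1$ be the depth of the lowest common ancestor of the leaves $\tau(M)$ and $t$. The nodes containing $t$ at depths greater than $j$ start after $\tau(M)$, so $M$ does not recognize them. Therefore
$$R_t\cdot M\le(\sigma_j+\bar Kr)/\sigma_K .$$
The nodes containing $t$ at depths $1,\dots,j+1$ are children of nodes on the chosen path. Therefore
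$$R_t\cdot\phi(M)\ge\sigma_{j+1}/\sigma_K .$$
The claim now follows from the definition of $\sigma_{j+1}$.

**The learner cannot recognize future labels.** Even under full information, $M_t$ is independent of the labels of the nodes that start on day $t$ or later. There are at most $KT_0\le m^{2\bar K}$ labelled nodes. By (H2) and a union bound,
$$\Pr[\tau(M_t)\ge t]\le m^{2\bar K}2^{-r}\le m^{-2}.$$
On this event, the quantity in the claim is still at least $-\rho\ge-m$. Taking expectations over the labels and the learner,
$$\mathbb E\big[R_t\cdot\phi(M_t)-\rho R_t\cdot M_t\big]\ge(1-m^{-2})\frac4m-\frac1m\ge\frac1m .$$
Sum over $t$, and fix labels that achieve at least the average. This fixes both the sequence and $\phi$, and proves (2). ∎

## C Analysis of the Master Algorithm

**Proof of Lemma 3.1.** Let
$$\mathrm{KL}(u,x)=\sum_{i\in U}\big(u_i\ln(u_i/x_i)-u_i+x_i\big),\qquad u=M|_U .$$
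Projecting $x$ onto a closed convex set that contains $u$ does not increase $\mathrm{KL}(u,x)$ [CL06, Lemma 11.3]. Together with $e^z-1\le z+z^2$ on $[0,1]$, this gives
$$\begin{aligned}\mathrm{KL}(u,x_{h+1})-\mathrm{KL}(u,x_h)&\le-\eta\,y_h\cdot u+\sum_ix_h(i)\big(e^{\eta y_h(i)}-1\big)\\&\le-\eta\,y_h\cdot u+\eta(1+\eta)\,y_h\cdot x_h .\end{aligned}$$
Since $x_1(i)\ge1/d$ and $\|x_1\|_1\le s$, we have $\mathrm{KL}(u,x_1)\le s\ln d+s$. Sum over $h$ and use $\mathrm{KL}\ge0$. ∎

**Proof of Lemma 3.2.** Fix $\phi$, and expand $Z\sum_tR_t\cdot\phi(\pi_t)$ using the definition of $\pi_t$. During a $k$-block $c$ of tower $i$, level $k$ uses a single policy $\pi$. Hence
$$\sum_{t\in c}p_t(i)R_t\cdot\phi(\pi)=Y_c\cdot\phi(\pi)\le v(Y_c).$$
So the towers contribute at most $\sum_k\lambda^{-k}D_k$.

The actions $C_j$ have time-independent weights of total mass $\sum_k\lambda^{-k}j_k\le\delta$. They contribute at most $\delta\,v(\sum_tR_t)$. Constant maps are swap functions, so $v(\sum_tR_t)\le G^*\le ZG^*$. Maximize over $\phi$ and rearrange. ∎

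**Proof of Lemma 3.3.** Fix an action $M$. By the greedy rule, each of $C_1,\dots,C_{j_k}$ covered at least $|M\cap U_k|$ new coordinates. These sets of new coordinates are disjoint from each other and from $U_k$. Hence $(j_k+1)|M\cap U_k|\le d$, and so $|M\cap U_k|\le m_k$.

Let $c$ be a $(k-1)$-block of some tower. Since $Y_c\ge0$,
$$Y_c\cdot M\le Y_c|_{U_k}\cdot M|_{U_k}+\sum_{j\le j_k}Y_c\cdot C_j .$$
Level $k$ makes a single run of the base learner during $c$. Let $g_c$ be its reward on the vectors received during $c$. This is at least its reward on their restrictions to $U_k$. Multiplying Lemma 3.1 by $\Lambda b_k$, we obtain
$$v(Y_c)\le(1+\delta)g_c+\sum_{j\le j_k}Y_c\cdot C_j+\frac{\Lambda^2m_kb_k}{\delta}.$$
There are at most $n/b_{k-1}+d$ such blocks, and $\sum_cY_c=\sum_tR_t$. Therefore
$$D_{k-1}\le(1+\delta)G_k+\frac{\Lambda^2m_kb_k}{\delta}\Big(\frac n{b_{k-1}}+d\Big).$$
The choice of $H_k$ gives $\lambda^{1-k}\Lambda^2m_kb_k/\delta\le b_{k-1}/(2K)$. Since $b_{k-1}\le b_0$, the first inequality follows.

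A $K$-block is a single tick, so it satisfies $v(Y_c)\le m\Lambda$. There are at most $n+d$ of them, and $\lambda^K\ge2m\Lambda$. This proves the second inequality. ∎

**Proof of Lemma 3.4.** We have $R_t\cdot A_i\ge R_t(i)$. By the fixed-point equation for $p_t$,
$$G_0\ge\sum_tp_t\cdot R_t=\sum_i\sum_tq_{i,t}\cdot\big(p_t(i)R_t\big).$$
The right side is the total reward of the routers. Let $g$ be the reward of a router during one completed tick. Some coordinate accumulates at least $\Lambda-1=3+\ln d$ in that tick. Lemma 3.1 with $s=\eta=1$ gives
$$3+\ln d\le2g+1+\ln d,$$
so $g\ge1$. Unfinished ticks contribute a nonnegative amount. ∎

## D Proof of Lemma 3.6

Let $X_s$ be the sum of the vectors $R_t$ in phase $s$. For the analysis, define $\widehat X_s$ for the last, unfinished phase as well. Let $I=\mathbb E\sum_{s,j}z_{s,j}$ be the expected exploration reward.

**The inputs are valid.** Comparing $\widehat X_s$ with the feasible point $X=0$ gives
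$$\sum_j\widehat X_s\cdot E_j\le2\kappa\sum_jz_{s,j}\le2\kappa(Q+1).$$
By the spanner property, $\widehat X_s\cdot M\le L$ for every action $M$.

**The estimation error is small.** Let $\xi_{t,j}$ indicate that $E_j$ is explored on day $t$. Put
$$e_{s,j}=\kappa z_{s,j}-X_s\cdot E_j=\sum_{t\le T}\mathbb 1\{t\text{ is in phase }s\}\,(\kappa\xi_{t,j}-1)\,R_t\cdot E_j .$$
Both $R_t$ and the phase of day $t$ are determined before the learner randomizes on that day. So the summands are martingale differences. In phase $s$ their conditional variances are at most $\kappa R_t\cdot E_j$. Hence
$$\mathbb E\sum_{s,j}e_{s,j}^2\le\kappa\,\mathbb E\sum_{t,j}R_t\cdot E_j=\kappa^2I .$$
The expected number of phases is at most $1+I/Q$. By Cauchy–Schwarz and the choice of $Q$,
$$\mathbb E\sum_{s,j}|e_{s,j}|\le\sqrt{w(1+I/Q)\,\kappa^2I}\le\frac{Q+I}{8}.$$

The point $X_s$ is feasible in Step 4, so $\sum_j|(\widehat X_s-X_s)\cdot E_j|\le2\sum_j|e_{s,j}|$. Let
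$$\Delta=\sum_s\max_{M\in\mathcal A}|(\widehat X_s-X_s)\cdot M|.$$
The spanner property gives $\Delta\le4\sum_{s,j}|e_{s,j}|$, and therefore $\mathbb E\Delta\le(Q+I)/2$.

**Transferring the guarantee.** Theorem 3.5 holds for every input sequence. So on every sample path, and for every $\phi$,
$$\sum_sX_s\cdot\phi(\pi_s)\le\Xi,\qquad\text{where }\ \Xi=\rho'\sum_sX_s\cdot\bar\pi_s+2db_0L+2\rho'\Delta .$$
Taking $\phi$ constant shows that $v(\sum_tR_t)\le\Xi$ as well. Hence, for any fixed $\phi$,
$$\mathbb E\sum_tR_t\cdot\phi(M_t)\le\mathbb E\Big[(1-\delta)\sum_sX_s\cdot\phi(\pi_s)+\delta\,v\Big(\sum_tR_t\Big)\Big]\le\mathbb E\,\Xi .$$
Finally, $G=(1-\delta)\,\mathbb E\sum_sX_s\cdot\bar\pi_s+I$. Therefore
$$\mathbb E\,\Xi\le\frac{\rho'}{1-\delta}(G-I)+2db_0L+\rho'(Q+I)\le\frac{\rho'}{1-\delta}G+2db_0L+\rho'Q .\qquad∎$$

## E Proof of Theorem 4.1

The ratio in Lemma 3.6 is
$$\frac{\lambda(1+\delta)}{(1-\delta)^2}\le\lambda e^{5\delta}=\rho .$$
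Since $\rho\le d$, the additive term is $B=O(d^5\delta^{-3}b_0)$. It remains to bound $b_0=H_1\cdots H_K$.

Let $W=4K^2\Lambda^2/\delta^2$. The quantity inside the ceiling that defines $H_k$ is at most
$$\frac W2\min\{m\lambda^{-(k-1)},\ d\lambda^{-2(k-1)}\}.$$
Hence $H_k\le W\exp\big(\psi((k-1)\ln\lambda)\big)$. Since $\psi$ is nonincreasing and $\psi(0)=\ln m$,
$$\ln b_0\le K\ln W+\ln m+\frac{\Psi}{\ln\lambda}.$$

Our choice of $\delta$ gives $\ln\lambda\ge\varepsilon(1-\frac1{2\Lambda})>0$. Therefore
$$\frac\Psi{\ln\lambda}\le\frac{\Psi(1+1/\Lambda)}\varepsilon\le\frac{\Psi+\ln m}\varepsilon .$$
Also $K=O(1+\ell/\varepsilon)$, and both $\ln W$ and $\ln(1/\delta)$ are $O(\omega)$. Altogether,
$$\ln B\le\frac{\Psi+O(\omega\ell)}\varepsilon+O(\ln d+\omega).$$
The last $\omega$ can be dropped. If $\varepsilon\le1$, then $\omega\le\omega\ell/\varepsilon$. If $\varepsilon>1$, then $\omega=O(\ln d)$. ∎

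## F Proof of Corollary 4.4

**(i)** By Theorem 4.1, there is an absolute constant $c\ge1$ such that, for $0<\varepsilon\le1/2$, the ratio $e^\varepsilon\le1+2\varepsilon$ is achieved with additive term
$$\beta(\varepsilon)=d^{c}\exp\Big(\frac{c\,\ell\,(\ell+\ln(1/\varepsilon))}{\varepsilon}\Big).$$
This function is decreasing. For $j\ge1$, let $\varepsilon_j$ be the least $\varepsilon\le1/2$ with $\beta(\varepsilon)\le d^c2^{j/2}$, or $1/2$ if there is none. The sequence $\varepsilon_j$ is nonincreasing. Substituting into $\beta$ shows that
$$\varepsilon_j\le3c\,\ell(\ell+\ln j)/j .$$

In epoch $j$, run a fresh copy of Tower-Swap with ratio $e^{\varepsilon_j}$, until the reward collected in that epoch reaches $2^j$. Let $g_j\le2^j+1$ be the expected reward of epoch $j$, and let $P_j$ be the probability that it starts.

Condition on the history at the start of an epoch. Apply Theorem 4.1 to the adaptive adversary that sets all rewards to zero once the epoch ends. Summing over the epochs gives
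$$G^*-G\le\sum_j\big(2\varepsilon_jg_j+P_j\,\beta(\varepsilon_j)\big).$$

Write $g=G^*$ and $J=\lfloor\frac12\log_2g\rfloor$. If $g<d^{8c}$ or $\varepsilon_J=1/2$, the claim follows from $G^*-G\le g$. So assume neither holds. Since $\sum_jg_j=G\le g$,
$$\sum_j2\varepsilon_jg_j\le2\varepsilon_Jg+O(\sqrt g).$$
Markov's inequality gives $P_j\le g\,2^{1-j}$. Hence
$$\sum_jP_j\,\beta(\varepsilon_j)\le d^c\Big(J2^{J/2}+\sum_{j>J}2g\,2^{-j/2}\Big)=O(d^cg^{3/4})=O(g^{7/8}).$$
The bound on $\varepsilon_J$ finishes the proof.

**(ii)** Use the sequence from Appendix B with $\rho=e^\varepsilon$. There $V=120\bar K^4\lceil\log_2m\rceil$. Since $\varepsilon\ge m^{-1/100}$, we have $\ln(2V)\le\frac1{16}\ln m$ for large $m$. In particular, (1) gives $T_0>1$, so $K\ge1$ and (2) applies.

By (2), $T_0/m\le G^*\le T_0$. Now (1) and $\frac14\ln^2m\le\Psi\le\frac12\ln^2m$ give the stated range of $\ln G^*$ for large $m$. Inequality (2) also gives $G\le e^{-\varepsilon}G^*$. Therefore
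$$G^*-G\ge(1-e^{-\varepsilon})G^*\ge\frac\varepsilon2\,G^*\ge\frac{G^*\ln^2m}{16\ln G^*}.\qquad∎$$
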